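# Short convergence proofs for the stochastic multiple gradient descent algorithm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiobjective stochastic optimization; Multiple gradient descent algorithm; Quadratic growth; Pathwise convergence

## Abstract

Mercier, Poirion and Désidéri proved that the distance from the iterates of their stochastic multiple gradient descent algorithm (*SMGDA*) to the Pareto set tends to zero in mean square and almost surely. They use the classical decreasing step sizes. They assume that the sampled objectives are convex, have uniformly bounded gradients and grow quadratically away from the Pareto set. This article gives two independent proofs of their theorem, each a few lines long. The first shows that these assumptions, imposed on the whole space, make every point Pareto optimal. The second also covers the nondegenerate case in which the gradient bound and the growth condition hold only on a region containing the iterates. It bounds the distance almost surely by a deterministic sequence tending to zero. Neither proof uses conditional expectations, martingales or square summability of the steps.

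## 1. Introduction

A design problem with competing criteria and uncertain data is often modelled as the simultaneous minimization of several expectations. When exact gradients are available, one can move against the shortest vector in their convex hull (Désidéri, 2012; Fliege & Svaiter, 2000). Mercier, Poirion, and Désidéri (2018) applied this rule to sampled gradients, with step sizes of the type introduced by Robbins and Monro (1951). Their main result is that the resulting algorithm, *SMGDA*, approaches the Pareto set in mean square and almost surely. It assumes convexity, a global gradient bound and an almost sure quadratic growth condition. A nonsmooth counterpart is studied in Poirion, Mercier, and Désidéri (2017).

Later analyses work under different assumptions. Liu and Vicente (2024) showed that the sampled direction is biased, pointed out how strong the original assumptions are, and obtained rates with growing batches. Zhou et al. (2022) gave a convex problem on which methods of this type fail to converge. Chen (2026) obtained improved stationarity rates for smooth nonconvex objectives. To our knowledge, no simpler proof of the original theorem has appeared.

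The original proof has two stages. Mean square convergence is obtained by introducing a mean descent vector and removing a noise term through conditional expectations. Almost sure convergence is then deduced using an auxiliary supermartingale, the supermartingale convergence theorem and Fatou's lemma. Either of the following two arguments replaces both stages.

The first does not involve the algorithm at all. Following the objectives along a single ray shows that, under the original assumptions, the Pareto set is the whole space. The closest earlier idea is the observation that bounded stochastic gradients are incompatible with strong convexity on $\mathbb R^n$ (Nguyen et al., 2018). Here the assumptions are compatible, but only for degenerate problems.

The second does not rely on this degeneracy, and needs the gradient bound and the growth condition only on a region containing the iterates. It starts from the classical expansion of the squared distance, as Mercier et al. do. The simplification is that no expectation needs to be taken, because the resulting recursion holds along almost every trajectory.

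Section 2 recalls the common descent vector. Section 3 states the theorem and gives both proofs. Section 4 contains two examples that mark the scope of the results.

## 2. The common descent vector

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the Euclidean inner product and norm of $\mathbb R^n$. The common descent vector $\xi^\star$ of gradients $\mathbf u_1,\dots,\mathbf u_m$ is the point of their convex hull nearest to the origin. Only its membership of the hull will be used. This gives, for every $\mathbf v\in\mathbb R^n$,

$$
\|\xi^\star\|\le\max_j\|\mathbf u_j\|,\qquad \langle\xi^\star,\mathbf v\rangle\ge\min_j\langle\mathbf u_j,\mathbf v\rangle. \tag{1}
$$

## 3. The stochastic multiple gradient descent algorithm (*SMGDA*)

### 3.1. Probabilistic prerequisites

Let $W$ be a random vector and let $W_1,W_2,\dots$ be independent copies of it. The second proof uses Fubini's theorem in the following form. Suppose that a measurable property of $(\mathbf x,W)$ holds almost surely (a.s.) for each fixed $\mathbf x$ in a Borel set $\mathcal D$. If $\mathbf X\in\mathcal D$ a.s. and $\mathbf X$ is independent of $W$, then the property holds a.s. for $(\mathbf X,W)$.

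### 3.2. Problem statement

The objectives to be minimized over $\mathbb R^n$ are

$$
F_j(\mathbf x)=\mathbb E[f_j(\mathbf x,W)],\qquad j=1,\dots,m.
$$

A point $\mathbf x$ dominates $\mathbf y$ if $F_j(\mathbf x)\le F_j(\mathbf y)$ for all $j$, with at least one strict inequality. The Pareto set $\mathcal P$ consists of the points that are not dominated. We write $d(\mathbf x)$ for the distance from $\mathbf x$ to $\mathcal P$, and $\mathbf x^\perp$ for a nearest point of $\mathcal P$, so that $d(\mathbf x)=\|\mathbf x-\mathbf x^\perp\|$.

Let $\xi^\star(\mathbf x,w)$ be the common descent vector of the gradients $\nabla f_j(\mathbf x,w)$, taken with respect to $\mathbf x$. As usual, it is understood to be jointly measurable. Given deterministic steps $\epsilon_k>0$, *SMGDA* is the iteration

$$
\mathbf X_{k+1}=\mathbf X_k-\epsilon_k\,\xi^\star(\mathbf X_k,W_{k+1}). \tag{2}
$$

The initial point $\mathbf X_0$ is deterministic or, more generally, independent of the samples.

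### 3.3. Convergence proofs

The hypotheses below are those of Mercier et al. (2018), with $M=\max_jM_j$ and $c=\min_jc_j$ in place of their positive constants $M_j$ and $c_j$.

- **H1** The set $\mathcal P$ is nonempty.
- **H2** Each $f_j(\mathbf x,W)$ is integrable.
- **H3** Almost surely, each $f_j(\cdot,W)$ is convex and differentiable.
- **H4** For every $\mathbf x\in\mathbb R^n$ and every $j$, $\ \|\nabla f_j(\mathbf x,W)\|\le M$ a.s.
- **H5** For every $\mathbf x\in\mathbb R^n$ and every $j$, $\ f_j(\mathbf x,W)-f_j(\mathbf x^\perp,W)\ge\frac c2\,d(\mathbf x)^2$ a.s.
- **H6** $\sum_k\epsilon_k=\infty$ and $\sum_k\epsilon_k^2<\infty$.

As in that paper, H5 presupposes that $\mathbf x^\perp$ exists. The exceptional null sets in H4 and H5 may depend on $\mathbf x$.

**Theorem A** (Mercier et al., 2018, Theorems 3 and 5). *Under H1–H6,*

$$
\lim_{k\to\infty}\mathbb E\big[d(\mathbf X_k)^2\big]=0
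\qquad\text{and}\qquad
\mathbb P\Big(\lim_{k\to\infty}d(\mathbf X_k)=0\Big)=1 .
$$

These are the two formulas displayed and proved in that paper, where they are described as convergence towards a point of the Pareto set. Section 4.2 shows that they cannot be strengthened to the existence of $\lim_k\mathbf X_k$.

Both proofs start from the same line. For fixed $\mathbf x$, applying H5, H3 and H4 in turn gives

$$
\frac c2\,d(\mathbf x)^2\le f_j(\mathbf x,W)-f_j(\mathbf x^\perp,W)\le\langle\nabla f_j(\mathbf x,W),\mathbf x-\mathbf x^\perp\rangle\le M\,d(\mathbf x)\quad\text{a.s.} \tag{3}
$$

In particular, $d(\mathbf x)\le 2M/c$.

#### 3.3.1. A geometric proof

**Theorem 1.** *Under H1–H5, $\mathcal P=\mathbb R^n$. Hence $d(\mathbf X_k)=0$ for all $k$, and Theorem A holds.*

**Proof.** Taking expectations in (3) and using $d\le 2M/c$, we obtain, for all $\mathbf y$ and $j$,

$$
\frac c2\,d(\mathbf y)^2\le F_j(\mathbf y)-F_j(\mathbf y^\perp)\le\frac{2M^2}{c}. \tag{4}
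$$

Fix $\mathbf x$ and $t\ge1$, and put $\mathbf y=\mathbf x^\perp+t(\mathbf x-\mathbf x^\perp)$. Since $\mathbf x^\perp$ does not dominate the Pareto point $\mathbf y^\perp$, some index $j$ satisfies $F_j(\mathbf y^\perp)\le F_j(\mathbf x^\perp)$. For this index,

$$
t\,\frac c2\,d(\mathbf x)^2
\le t\big(F_j(\mathbf x)-F_j(\mathbf x^\perp)\big)
\le F_j(\mathbf y)-F_j(\mathbf x^\perp)
\le F_j(\mathbf y)-F_j(\mathbf y^\perp)
\le\frac{2M^2}{c}.
$$

The first and last inequalities are (4), and the second is the convexity of $F_j$. Letting $t\to\infty$ gives $d(\mathbf x)=0$, so $\mathbf x=\mathbf x^\perp\in\mathcal P$. □

#### 3.3.2. A pathwise proof

By Theorem 1, a problem satisfying H1–H3 that has a dominated point cannot satisfy H4 and H5 everywhere. The next result requires them only where the algorithm runs. Its proof does not use Theorem 1, and the choice $\mathcal D=\mathbb R^n$ gives Theorem A again, since H6 implies $\epsilon_k\to0$.

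**Theorem 2.** *Assume H1–H3. Let $\mathcal D\subseteq\mathbb R^n$ be a Borel set such that $\mathbf X_k\in\mathcal D$ a.s. for all $k$, and assume H4 and H5 for $\mathbf x\in\mathcal D$ only. If $\epsilon_k\to0$ and $\sum_k\epsilon_k=\infty$, then*

$$
\lim_{k\to\infty}\ \operatorname*{ess\,sup}\ d(\mathbf X_k)=0 .
$$

*In particular, $d(\mathbf X_k)\to0$ in mean square and almost surely.*

**Proof.** Fix $\mathbf x\in\mathcal D$. By (1), H4 and (3), the vector $\xi=\xi^\star(\mathbf x,W)$ satisfies, almost surely,

$$
\|\xi\|\le M,\qquad\langle\xi,\mathbf x-\mathbf x^\perp\rangle\ge\frac c2\,d(\mathbf x)^2. \tag{5}
$$

Expanding the square gives, for $\epsilon>0$,

$$
d(\mathbf x-\epsilon\xi)^2\le\|\mathbf x-\mathbf x^\perp-\epsilon\xi\|^2\le(1-c\epsilon)\,d(\mathbf x)^2+M^2\epsilon^2. \tag{6}
$$

The two outer members are measurable in $(\mathbf x,W)$, and $\mathbf X_k$ is independent of $W_{k+1}$. Write $d_k=d(\mathbf X_k)$. By Fubini's theorem, almost surely and for all $k$,

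$$
d_{k+1}^2\le(1-c\epsilon_k)\,d_k^2+M^2\epsilon_k^2. \tag{7}
$$

Given $\delta>0$, choose a deterministic $K$ such that $c\epsilon_k\le1$ and $M^2\epsilon_k\le c\delta$ for $k\ge K$. For these $k$, (7) implies

$$
d_{k+1}^2-\delta\le(1-c\epsilon_k)(d_k^2-\delta).
$$

Iterating, and using $d_K\le2M/c$ and $1-s\le e^{-s}$, we find that almost surely

$$
d_k^2\le\delta+\frac{4M^2}{c^2}\exp\Big(-c\sum_{i=K}^{k-1}\epsilon_i\Big),\qquad k\ge K.
$$

The right-hand side is deterministic and tends to $\delta$, which is arbitrary. □

Inequalities of the form (5) also occur in the proofs of Propositions 1 and 2 of Mercier et al. (2018), where the second one is then averaged. The treatment of numerical recursions such as (7) is classical (see Polyak, 1987, Chapter 2).

#### 3.3.3. Complements

Theorem A has now been proved twice. The two remarks below cover the statements that accompany it in the original paper.

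**Remark 1** (Convergence speed). The rate in Theorem 4 of Mercier et al. (2018) also follows from (7). Here $M$ may be any almost sure bound on $\|\xi^\star\|$, because (5) alone yields both (7) and $d\le2M/c$.

In the setting of Theorem 2, suppose $\mathbb E[d_0^2]>0$. Put $\kappa=4M^2/(c^2\,\mathbb E[d_0^2])\ge1$ and take $\epsilon_k=2/(c(k+\kappa))$. With $u_k=c^2\,\mathbb E[d_k^2]/(4M^2)$ and $s=k+\kappa$, (7) gives

$$
u_{k+1}\le(1-2/s)\,u_k+1/s^2 .
$$

If $u_k\le1/s$, then $u_{k+1}\le(s-1)/s^2\le1/(s+1)$. Substituting $1/s$ for $u_k$ is legitimate for $k=0$ because $u_0=1/\kappa$, and for $k\ge1$ because $s\ge2$. By induction,

$$
\mathbb E[d_k^2]\le\frac{4M^2}{c^2(k+\kappa)}.
$$

**Remark 2** (The weakened form of H5). Remark 4 of Mercier et al. (2018) requires the inequality of H5 for just one objective, and $f_j(\mathbf x,W)\ge f_j(\mathbf x^\perp,W)$ a.s. for the others. If this holds at every $\mathbf x\in\mathbb R^n$, together with H1–H4, then Theorem 1 and hence Theorem A remain true.

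To see this, put $S=\sum_jF_j$ and $L=mM$. For fixed $\mathbf x$ and $\mathbf y$, H3 and H4 give $|f_j(\mathbf x,W)-f_j(\mathbf y,W)|\le M\|\mathbf x-\mathbf y\|$ a.s. The convex function $S$ is therefore $L$-Lipschitz and, by dominated convergence, differentiable. The weakened hypothesis gives $S(\mathbf x)-S(\mathbf x^\perp)\ge\frac c2d(\mathbf x)^2$. Thus $\xi=\nabla S(\mathbf x)$ satisfies (5) and (6) with $L$ in place of $M$, and $R=\sup d\le2L/c$ is finite.

Fix $\mathbf x$ and $0<t\le1/c$. Since $S$ is Lipschitz, the function $\mathbf y\mapsto tS(\mathbf y)-\frac12\|\mathbf y-\mathbf x\|^2$ has a maximizer $\mathbf y$ (this is the usual proximal construction, applied to $-S$). At this point $\mathbf x=\mathbf y-t\nabla S(\mathbf y)$, so (6) at $\mathbf y$ yields

$$
d(\mathbf x)^2\le(1-ct)R^2+L^2t^2 .
$$

Taking the supremum over $\mathbf x$ gives $cR^2\le L^2t$. Letting $t\to0$ gives $R=0$.

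## 4. Illustrations

### 4.1. A problem with a bounded Pareto set

Theorem 2 applies to nondegenerate problems. Fix points $\mathbf a_1,\dots,\mathbf a_m$ with convex hull $Q$. Let $W=(A_1,\dots,A_m)$ take values in $[c,b]^m$, where $0<c\le b$, and set

$$
f_j(\mathbf x,W)=\tfrac12A_j\|\mathbf x-\mathbf a_j\|^2 .
$$

A convex combination $\sum_j\lambda_j\mathbf a_j$ is the unique minimizer of $\sum_j\lambda_j\|\mathbf x-\mathbf a_j\|^2$, so every point of $Q$ is Pareto optimal. The projection $\mathbf p$ of any $\mathbf x$ onto $Q$ satisfies

$$
\|\mathbf x-\mathbf a_j\|^2\ge\|\mathbf p-\mathbf a_j\|^2+\|\mathbf x-\mathbf p\|^2 .
$$

Hence $\mathcal P=Q$, and H1–H3 and H5 hold.

Take a deterministic $\mathbf X_0\notin Q$ and steps $\epsilon_k\le1/b$. Then $\mathbf X_{k+1}$ is a convex combination of $\mathbf X_k$ and the $\mathbf a_j$. The iterates therefore stay in $\mathcal D=\operatorname{conv}(Q\cup\{\mathbf X_0\})$, where H4 holds with $M=b\operatorname{diam}\mathcal D$. Theorem 2 applies, for instance, with $\epsilon_k=1/(b\sqrt{k+1})$, which is not square summable.

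### 4.2. A problem on which the iterates have no limit

Let $n=3$, $m=2$ and $W=(B,T)$, where $B$ and $T$ are independent and uniform on $\{2,-4\}$ and $\{1,-1\}$ respectively. Set

$$
f_1(\mathbf x,W)=x_1+Tx_2,\qquad f_2(\mathbf x,W)=Bx_1+Tx_2 .
$$

Then $F_1(\mathbf x)=x_1=-F_2(\mathbf x)$, so $\mathcal P=\mathbb R^3$ and H1–H5 hold. The two sampled gradients are linearly independent, and $\xi^\star=(\mathbf 1_{\{B=2\}},T,0)$.

Start from $\mathbf X_0=0$. The first coordinate of $\mathbf X_k$ has mean $-\frac12\sum_{i<k}\epsilon_i$ and variance $\frac14\sum_{i<k}\epsilon_i^2$. Under H6, Chebyshev's inequality shows that it tends to $-\infty$ in probability. So H1–H6 are consistent, but they do not give $\mathbf X_k$ a limit, either almost surely or in mean square.

## 5. Conclusions

Under H1–H6, the convergence theorem for *SMGDA* follows from convexity along one ray, because the hypotheses leave no dominated point. When H4 and H5 are imposed only on a region containing the iterates, the statement covers nondegenerate problems. Both types of convergence of the distance then follow from one deterministic recursion, for any steps that tend to zero and have an infinite sum. This second proof depends on H5 holding for almost every sample. Nothing is claimed for problems in which only the mean objectives satisfy a growth condition.
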